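# A Short Proof of the SLEIPNIR Error Bounds for Gaussian Process Regression with Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadrature Fourier features replace the RBF kernel by a short cosine sum, which makes the cost of Gaussian process regression linear in the number of observations. Angelis et al. (2020) proved that the first two derivatives of this sum are exponentially accurate, using eight interpolation lemmas and four separate cases. In this work, we prove their theorem, with smaller constants, by one induction whose step is the fundamental theorem of calculus, followed by an average over signs. The argument needs no interpolation, no quadrature remainder formula and no case distinction. We also give short proofs of the resulting guarantees for the posterior and for the objective of ODE-informed regression.

## 1 Introduction

Gaussian processes (GPs) can be conditioned on observations of a function and of its derivative (Rasmussen and Williams, 2006; Solak et al., 2003). Since exact inference has cubic cost, the kernel is often replaced by an inner product of finite feature vectors. When derivatives are observed, the derivatives of the kernel must then be approximated accurately as well.

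**Error bounds for standard GP regression.** Fourier features can be sampled (Rahimi and Recht, 2008) or chosen by quadrature (Dao et al., 2017; Mutný and Krause, 2018). For quadrature Fourier features (QFF), Mutný and Krause obtain an exponentially decaying kernel error from the classical Gauss–Hermite remainder formula. Related estimates for cosine sums are given by Derevianko and Plonka (2023) and Plonka et al. (2026). Barnett et al. (2023) describe how a uniform kernel error controls the posterior mean, and Avron et al. (2017) analyze feature expansions by comparing regularized kernel matrices in the semidefinite order.

**Error bounds with derivatives.** For kernel derivatives, the integrands are $\omega\sin(s\omega)$ and $\omega^2\cos(s\omega)$. Their derivatives in $\omega$ are unbounded, so the remainder formula gives no direct estimate. Angelis et al. (2020), whose scheme is called SLEIPNIR, overcome this by constructing a separate Hermite interpolant for each derivative and each parity of the quadrature order. The result is their Theorem 2, on which their other guarantees rest. We know of no other proof of it.

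We work in the variable $s$ instead. An exponential sum is annihilated by the differential operator whose characteristic roots are its exponents. This classical observation underlies the differential approximation method (Bellman et al., 1972), which Derevianko and Plonka (2023) use to select scaled Hermite zeros as frequencies. Recovering an error from a differential residual is also an established idea. Vatchev (2011) bounds the errors of exponential sums and their derivatives by such a residual, with a factor exponential in the largest root, and Jawecki et al. (2018) integrate a residual to bound Krylov approximations. What we add is that, for QFF, this idea and the symmetry of the nodes give the derivative bounds in a few lines, without any estimate on the size of the nodes.

**Contributions:** We

- give a short proof of the kernel derivative bounds of Angelis et al., for every lengthscale and every order for which they are defined,
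- deduce their posterior and risk bounds, the latter from a single matrix comparison,
- show that the same argument bounds higher derivatives, with constants that are optimal near the origin.

## 2 Background

This section fixes notation and states the two facts about quadrature that we use.

### 2.1 Quadrature Fourier Features

Let $g(\omega)=e^{-\omega^2/2}/\sqrt{2\pi}$. Fix an order $m\ge2$, and let $h$ be the monic Hermite polynomial of degree $m$, defined by

$$h\,g=(-1)^m g^{(m)}. \tag{1}$$

The following facts define the Gauss–Hermite rule (Szegő, 1975, Sections 3.3, 3.4 and 5.5).

- **(Q1)** The polynomial $h$ has $m$ distinct real zeros $\omega_1,\dots,\omega_m$, called nodes. They are symmetric about $0$.
- **(Q2)** There are weights $w_j>0$ such that the functional
$$L(f):=\int_{\mathbb R}f(\omega)g(\omega)\,d\omega-\sum_{j=1}^m w_jf(\omega_j)$$
vanishes on all polynomials of degree less than $2m$.

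Write the RBF kernel as $k(r)=\rho e^{-r^2/(2l^2)}$, where $r=t-t'$ and $\rho,l>0$. The feature vector $\phi(t)\in\mathbb R^{2m}$ has entries $\sqrt{\rho w_j}\cos(\omega_jt/l)$ and $\sqrt{\rho w_j}\sin(\omega_jt/l)$. Thus

$$k(r)=\rho\int_{\mathbb R}\cos(\omega r/l)\,g(\omega)\,d\omega,\qquad \tilde k(r):=\phi(t)^T\phi(t')=\rho\sum_{j=1}^m w_j\cos(\omega_jr/l). \tag{2}$$

Angelis et al. use the weight function $e^{-\omega^2}$, so their nodes and weights are $\omega_j/\sqrt2$ and $\sqrt\pi\,w_j$. The features are the same. From now on, a tilde marks a quantity computed with $\tilde k$ in place of $k$.

### 2.2 Gaussian Process Regression with Derivatives

For observation times $t_1,\dots,t_n\in[0,1]$, define

$$C_{ij}=k(t_i-t_j),\qquad C'_{ij}=-k'(t_i-t_j),\qquad C''_{ij}=-k''(t_i-t_j).$$

For $\alpha,\gamma>0$, put

$$K_\alpha=\begin{pmatrix}C+\alpha I&C'\\ C'^T&C''+\gamma I\end{pmatrix}.$$

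Without the terms $\alpha I$ and $\gamma I$, this is a covariance matrix, and its approximation is the Gram matrix of the vectors $\phi(t_i)$ and $\phi'(t_i)$. Hence

$$K_\alpha\succeq\min(\alpha,\gamma)I,\qquad \tilde K_\alpha\succeq\min(\alpha,\gamma)I. \tag{3}$$

Let $z=(y,F)\in\mathbb R^{2n}$ collect the observed values and derivatives, whose noise variances are $\sigma^2>0$ and $\gamma$. For $\tau\in[0,1]$, let $u_0\in\mathbb R^{2n}$ list the numbers $k(t_i-\tau)$ followed by the numbers $k'(t_i-\tau)$, and let $u_1=\partial_\tau u_0$. The posterior means and variances of the state and its derivative at $\tau$ are

$$\begin{aligned}\mu&=u_0^TK_{\sigma^2}^{-1}z,&\qquad \Sigma&=k(0)-u_0^TK_{\sigma^2}^{-1}u_0,\\ \mu'&=u_1^TK_{\sigma^2}^{-1}z,&\qquad \Sigma'&=-k''(0)-u_1^TK_{\sigma^2}^{-1}u_1.\end{aligned} \tag{4}$$

### 2.3 Parameter Inference for ODEs

ODE-informed regression (ODIN; Wenk et al., 2020) fits a model $\dot x=f(x,\theta)$ by minimizing a risk over states $x\in\mathbb R^n$ and parameters $\theta$. We use the form analyzed by Angelis et al. (2020, Appendix E), which has a jitter $\lambda>0$. With $D=C'^T(C+\lambda I)^{-1}$, $A=C''-DC'$ and $f=f(x,\theta)\in\mathbb R^n$, it is

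$$\mathcal R(x,\theta)=x^T(C+\lambda I)^{-1}x+\sigma^{-2}\|x-y\|^2+(f-Dx)^T(A+\gamma I)^{-1}(f-Dx). \tag{5}$$

SLEIPNIR evaluates the approximation $\tilde{\mathcal R}$.

## 3 Quadrature Errors for Derivative Information

Let $\Delta=k-\tilde k$. The errors to be bounded are

$$\partial_t k(t-t')-\phi'(t)^T\phi(t')=\Delta'(r),\qquad \partial_t\partial_{t'}k(t-t')-\phi'(t)^T\phi'(t')=-\Delta''(r).$$

For a polynomial $p$, define

$$U_p(s):=L\big(p(\omega)e^{\mathrm is\omega}\big).$$

This is linear in $p$. Since $g$ has moments of all orders, we may differentiate in $s$ under $L$. By (2), the function $\Delta$ is even and $\Delta(r)=\rho\operatorname{Re}U_1(r/l)$. Therefore

$$|\Delta^{(d)}(r)|\le\rho\,l^{-d}\,\big|U_{\omega^d}(|r|/l)\big|\qquad(d\ge0). \tag{6}$$

The reason for allowing a general $p$ is that $U_h$ is explicit, because the quadrature sum vanishes. Removing a linear factor from $h$ costs one integration in $s$, which gives a bound for every divisor of $h$. Finally, $\omega^d$ is an average of such divisors. Appendix A carries out these steps.

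## 4 Theoretical Results

We first state the main theorem and then its two applications.

### 4.1 Kernel Approximation Errors

Define

$$E_j:=\sqrt\pi\left(\frac{e}{4l^2j}\right)^j\quad(j\ge1),\qquad E_0:=\sqrt\pi.$$

The following theorem is proved in Appendix A.

**Theorem 1.** *Let $\rho=\sqrt\pi$, $l>0$ and $|r|\le1$. Then*

$$\text{(i)}\quad|\Delta'(r)|\le2E_{m-1}\le\frac{e}{2l^2}E_{m-2}\qquad\text{for }m\ge2,$$

$$\text{(ii)}\quad|\Delta''(r)|\le\frac1{l^2}E_{m-2}\le\frac{e}{4l^4}E_{m-3}\qquad\text{for }m\ge3.$$

This contains Theorem 2 of Angelis et al. (2020), whose bounds are $\frac{2e}{l^2}E_{m-2}$ and $\frac{2e}{l^4}E_{m-3}$. Their appendix gives the finer bounds $8(m-1)E_{m-1}$ and $\frac4{l^2}(m-1)E_{m-2}$. Theorem 1 improves both by the factor $4(m-1)$.

### 4.2 Posterior Bounds

Let $e_{\rm tot}$ be the largest absolute error made in the four quantities (4) when $k$ is replaced by $\tilde k$. The next result is proved in Appendix B.

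**Theorem 2.** *Let $B=\max(1,\rho,\rho/l^2)$, $R=\max(1,\|z\|_\infty)$, $c=\min(1,\sigma^2,\gamma)$ and $\epsilon>0$. If*

$$m\ge2+\max\left\{\frac e{2l^2},\ \log_2\frac{8n^2B^3R}{c^2\epsilon}\right\},$$

*then $e_{\rm tot}\le\epsilon$ for all $\tau\in[0,1]$.*

Theorem 3 of Angelis et al. assumes

$$m\ge3+\max\left\{\frac e{2l^2},\ \log\frac{270n^2\rho^3R}{l^8c^2\epsilon}\right\}.$$

Their appendix specifies that $\rho,R\ge1$ and $l,c\le1$, and that a parameter outside its range is replaced by $1$. Under this convention $B\le\rho/l^2$, so their condition implies ours. They leave the base of this logarithm unnamed. We read it as $2$, which is the base their proof supports and the one stated in their Theorem 4.

### 4.3 Risk Bounds

The last result is proved in Appendix C.

**Theorem 3.** *Let $0<\epsilon<1$. If*

$$m\ge2+\max\left\{\frac e{2l^2},\ \log_2\frac{2n\rho}{l^2\min(\lambda,\gamma)\,\epsilon}\right\},$$

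*then $|\mathcal R(x,\theta)-\tilde{\mathcal R}(x,\theta)|\le\epsilon\,\mathcal R(x,\theta)$ for all $x$ and $\theta$.*

Theorem 4 of Angelis et al. assumes $n\ge60$ and

$$m\ge10+\max\left\{\frac e{2l^2},\ \log_2\frac{\rho^2n^3}{\lambda^2\gamma l^4\epsilon}\right\},$$

with the analogous convention $\rho\ge1$ and $l,\lambda,\gamma\le1$. Their condition again implies ours, and the restriction on $n$ is not needed.

## 5 Analytic Validation

The proof of Theorem 1 extends to higher derivatives, and its accuracy can be checked exactly near the origin. The details are in Appendix A.4.

**Proposition 4.** *Let $d\ge0$ and $m\ge\max(2,2d-1)$. For all real $r$,*

$$|\Delta^{(d)}(r)|\le\rho\,\frac{m!}{(2m-d)!}\,\frac{|r|^{2m-d}}{l^{2m}}.$$

*The ratio of the two sides tends to $1$ as $r\to0$.*

For example, take $m=3$ and $\rho=l=1$. Then $\tilde k(r)=\frac23+\frac13\cos(\sqrt3r)$, so

$$\Delta''(r)=(r^2-1)e^{-r^2/2}+\cos(\sqrt3r)=-\tfrac14r^4+O(r^6).$$

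The proposition gives $|\Delta''(r)|\le\frac14r^4$.

## 6 Conclusion

The SLEIPNIR derivative bounds follow from the Fourier transform of $hg$ by repeated integration and an average over signs. The proof uses the symmetry of the nodes and exactness of the rule below degree $m$. The posterior and risk guarantees then follow from one estimate on the joint covariance matrix of values and derivatives.

## References

E. Angelis, P. Wenk, B. Schölkopf, S. Bauer and A. Krause. SLEIPNIR: Deterministic and provably accurate feature expansion for Gaussian process regression with derivatives. arXiv:2003.02658, 2020.

H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. *International Conference on Machine Learning*, 2017.

A. Barnett, P. Greengard and M. Rachh. Uniform approximation of common Gaussian process kernels using equispaced Fourier grids. arXiv:2305.11065, 2023.

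R. Bellman, B. G. Kashef and R. Vasudevan. A useful approximation to $e^{-t^2}$. *Mathematics of Computation*, 26:233–235, 1972.

T. Dao, C. De Sa and C. Ré. Gaussian quadrature for kernel features. *Advances in Neural Information Processing Systems*, 2017.

N. Derevianko and G. Plonka. Differential approximation of the Gaussian by short cosine sums with exponential error decay. arXiv:2307.13587, 2023.

T. Jawecki, W. Auzinger and O. Koch. Computable upper error bounds for Krylov approximations to matrix exponentials and associated $\varphi$-functions. arXiv:1809.03369, 2018.

M. Mutný and A. Krause. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *Advances in Neural Information Processing Systems*, 2018.

G. Plonka, Y. Riebe and A. Cuyt. Approximation by short exponential sums with geometric error decay based on Gauss quadrature. arXiv:2606.03855, 2026.

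A. Rahimi and B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems*, 2008.

C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

E. Solak, R. Murray-Smith, W. E. Leithead, D. J. Leith and C. E. Rasmussen. Derivative observations in Gaussian process models of dynamic systems. *Advances in Neural Information Processing Systems*, 2003.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

V. Vatchev. On approximation of smooth functions from null spaces of optimal linear differential operators with constant coefficients. *Analysis in Theory and Applications*, 27(2):187–200, 2011.

P. Wenk, G. Abbati, M. A. Osborne, B. Schölkopf, A. Krause and S. Bauer. ODIN: ODE-informed regression for parameter and state inference in time-continuous dynamical systems. *AAAI Conference on Artificial Intelligence*, 2020.

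## Appendix A. Kernel Approximation Error Bounds

Recall that $U_p(s)=L(p(\omega)e^{\mathrm is\omega})$ and $m\ge2$. We bound $U_p$ first for divisors of $h$ and then for monomials.

### A.1 Divisors of the Hermite polynomial

**Lemma 5.** *If $p$ is a monic divisor of $h$ of degree $d$, then*

$$|U_p(s)|\le\frac{(m-2)!}{(2m-2-d)!}\,s^{2m-2-d}\qquad(s\ge0). \tag{7}$$

*Proof.* We use downward induction on $d$. For $d=m$ we have $p=h$, which vanishes at every node. By (1) and $m$ integrations by parts,

$$U_h(s)=(-1)^m\int_{\mathbb R}g^{(m)}(\omega)e^{\mathrm is\omega}\,d\omega=(\mathrm is)^me^{-s^2/2}. \tag{8}$$

Since $s^2e^{-s^2/2}\le2/e<1$, we get $|U_h(s)|\le s^{m-2}$, which is (7).

For $d<m$, choose a node $a$ that is not a zero of $p$. Then $q=(\omega-a)p$ is a monic divisor of $h$ of degree $d+1$, and

$$\frac{d}{ds}\Big(e^{-\mathrm ias}U_p(s)\Big)=\frac d{ds}L\big(p(\omega)e^{\mathrm is(\omega-a)}\big)=\mathrm i\,e^{-\mathrm ias}U_q(s).$$

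By (Q2), $U_p(0)=L(p)=0$. As $a$ is real, integration and the induction hypothesis give

$$|U_p(s)|\le\int_0^s|U_q(v)|\,dv\le\int_0^s\frac{(m-2)!}{(2m-3-d)!}\,v^{2m-3-d}\,dv=\frac{(m-2)!}{(2m-2-d)!}\,s^{2m-2-d}.\qquad\blacksquare$$

### A.2 Averaging over signs

**Lemma 6.** *If $m\ge2d-1$, then (7) also holds for $p=\omega^d$.*

*Proof.* By (Q1), there are $\lceil m/2\rceil\ge d$ nonnegative nodes. Choose distinct ones $a_1,\dots,a_d$. For each of the $2^d$ choices of signs, the zeros of $(\omega\pm a_1)\cdots(\omega\pm a_d)$ are distinct nodes, so this product divides $h$ and satisfies (7). The average of these products is $\omega^d$, and $U_p$ is linear in $p$. $\blacksquare$

### A.3 Derivation of the bounds

*Proof of Theorem 1.* For $|r|\le1$ and $m\ge2d-1$, Equation (6) and Lemma 6 give

$$|\Delta^{(d)}(r)|\le\rho\,\frac{(m-2)!}{(2m-2-d)!}\;l^{-(2m-2)}. \tag{9}$$

For $j\ge1$ we have $\ln\frac{(2j)!}{j!}=\sum_{\nu=j+1}^{2j}\ln\nu\ge\int_j^{2j}\ln v\,dv=j\ln\frac{4j}e$, so

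$$\sqrt\pi\,\frac{j!}{(2j)!}\,l^{-2j}\le E_j. \tag{10}$$

Taking $\rho=\sqrt\pi$ and $d=1,2$ in (9), we obtain

$$|\Delta'(r)|\le2\sqrt\pi\,\frac{(m-1)!}{(2m-2)!}\,l^{-2(m-1)}\le2E_{m-1},$$

$$|\Delta''(r)|\le\frac{\sqrt\pi}{l^2}\,\frac{(m-2)!}{(2m-4)!}\,l^{-2(m-2)}\le\frac1{l^2}E_{m-2}.$$

The remaining inequalities follow from $E_j\le\frac e{4l^2}E_{j-1}$, which holds for $j\ge1$ because $j^j\ge(j-1)^{j-1}$, with $0^0=1$. $\blacksquare$

### A.4 Higher derivatives and optimality

This subsection is not needed for Theorems 1–3.

*Proof of Proposition 4.* Equation (8) also gives $|U_h(s)|\le s^m$. Starting the induction from this estimate, Lemmas 5 and 6 hold with right-hand side $\frac{m!}{(2m-d)!}s^{2m-d}$. The inequality then follows from (6).

By (Q2), $\Delta^{(j)}(0)=0$ for $j<2m$. Since $\omega^{2m}-\omega^mh$ has degree less than $2m$, we also have

$$L(\omega^{2m})=L(\omega^mh)=(-1)^m\int_{\mathbb R}\omega^mg^{(m)}(\omega)\,d\omega=m!.$$

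Thus $|\Delta^{(2m)}(0)|=\rho\,m!\,l^{-2m}$, and Taylor's theorem for $\Delta^{(d)}$ gives the limit. $\blacksquare$

## Appendix B. GP Regression with Derivatives

### B.1 Error of the joint covariance matrix

Theorems 2 and 3 both assume $m\ge2+e/(2l^2)$. In particular $m\ge3$. For $d\in\{0,1,2\}$ and $|r|\le1$, Equations (9) and (10) give

$$|\Delta^{(d)}(r)|\le\frac\rho{l^2}\,\frac{(m-2)!}{(2m-4)!}\,l^{-2(m-2)}\le\frac\rho{l^2}\left(\frac e{4l^2(m-2)}\right)^{m-2}\le\delta:=\frac{\rho}{l^2}\,2^{2-m}. \tag{11}$$

Every entry of the $2n\times2n$ matrix $K_\alpha-\tilde K_\alpha$ therefore has modulus at most $\delta$. Bounding the spectral norm by the Frobenius norm yields

$$\|K_\alpha-\tilde K_\alpha\|\le2n\delta. \tag{12}$$

### B.2 Proof of Theorem 2

We use the standard perturbation argument, as Angelis et al. do, and treat the four quantities together.

*Proof.* By (Q2), both $g$ and the quadrature rule are probability distributions with second moment $1$, and hence with first absolute moment at most $1$. By (2), the derivatives of $k$ and $\tilde k$ of order $d\le2$ are therefore bounded in modulus by $\rho l^{-d}\le B$. Also $k(0)=\tilde k(0)$ and $k''(0)=\tilde k''(0)$.

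Write $K=K_{\sigma^2}$. Up to sign, each of the four errors equals

$$u^TK^{-1}v-\tilde u^T\tilde K^{-1}\tilde v=(u-\tilde u)^T\tilde K^{-1}\tilde v+u^TK^{-1}(\tilde K-K)\tilde K^{-1}\tilde v+u^TK^{-1}(v-\tilde v),$$

where $u\in\{u_0,u_1\}$, $v\in\{u,z\}$ and $\tilde z=z$. The preceding paragraph and (11) give

$$\|u\|\le\sqrt{2n}\,B,\qquad\|\tilde v\|\le\sqrt{2n}\,BR,\qquad\|u-\tilde u\|,\ \|v-\tilde v\|\le\sqrt{2n}\,\delta.$$

By (3), both inverses have norm at most $1/c$. Using (12), then $B,R\ge1\ge c$ and $\delta\le B\,2^{2-m}$, we obtain

$$e_{\rm tot}\le\left(\frac{2nBR}c+\frac{4n^2B^2R}{c^2}+\frac{2nB}c\right)\delta\le\frac{8n^2B^3R}{c^2}\,2^{2-m}\le\epsilon.\qquad\blacksquare$$

## Appendix C. Risk Approximation Error Bounds

The two kernel-dependent terms of the risk form a single quadratic form in $K_\lambda^{-1}$. A semidefinite comparison of the kind used by Avron et al. (2017) therefore replaces separate estimates for $A$ and $D$.

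*Proof of Theorem 3.* The definitions of $D$ and $A$ give

$$K_\lambda=\begin{pmatrix}I&0\\D&I\end{pmatrix}\begin{pmatrix}C+\lambda I&0\\0&A+\gamma I\end{pmatrix}\begin{pmatrix}I&D^T\\0&I\end{pmatrix},$$

and the same identity holds with tildes. Put $v=(x,f(x,\theta))\in\mathbb R^{2n}$. Inverting the factorization turns (5) into

$$\mathcal R=v^TK_\lambda^{-1}v+\sigma^{-2}\|x-y\|^2,\qquad\tilde{\mathcal R}=v^T\tilde K_\lambda^{-1}v+\sigma^{-2}\|x-y\|^2.$$

The hypothesis on $m$ gives $2n\delta\le\epsilon\min(\lambda,\gamma)$. By (3) and (12),

$$(1-\epsilon)\tilde K_\lambda\preceq K_\lambda\preceq(1+\epsilon)\tilde K_\lambda.$$

Inversion reverses the order on positive definite matrices, so

$$(1-\epsilon)K_\lambda^{-1}\preceq\tilde K_\lambda^{-1}\preceq(1+\epsilon)K_\lambda^{-1}.$$

Hence $|\mathcal R-\tilde{\mathcal R}|\le\epsilon\,v^TK_\lambda^{-1}v\le\epsilon\,\mathcal R$. $\blacksquare$
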